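# Analyticity of the entropy and the condensation transition in random $k$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a random $k$-SAT formula are predicted to split into clusters at one clause density, and to condense on a few of them at a larger one. According to the cavity method, the entropy is insensitive to the first event and singular at the second. Let $\alpha_{\rm c}$ be the density up to which the replica symmetric formula gives the entropy. For every $k\ge3$, with hard constraints or at any positive temperature, we prove that the entropy is real analytic on $(0,\alpha_{\rm c})$, except possibly at the percolation point $1/(k(k-1))$. It is not analytic at $\alpha_{\rm c}$ whenever this density is finite.

We also show that randomly chosen variables are asymptotically independent wherever the formula is exact. At positive temperature the converse holds, so that $\alpha_{\rm c}$ is the threshold for correlations. For hard constraints we identify $\alpha_{\rm c}$ with the condensation threshold when $k$ is large, using a theorem of He, Li and Yang. In particular, for large $k$ the growth rate of the number of solutions is analytic across the clustering transition.

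---

Random $k$-satisfiability ($k$-SAT) is the standard example of a constraint satisfaction problem whose set of solutions changes shape as constraints are added. An instance has $N$ Boolean variables $\underline x=(x_1,\dots,x_N)$ and a Poisson number of independent clauses, with mean $N\alpha$. Each clause $a$ consists of $k\ge3$ literals on distinct variables, chosen uniformly. Write $\chi_l(\underline x)$ for the indicator that the literal $l$ is false. For a fixed strength $\theta\in(0,1]$, set

$$\mu(\underline x)=\frac1Z\prod_a\Big(1-\theta\prod_{l\in a}\chi_l(\underline x)\Big).\tag{1}$$

At $\theta=1$ the constraints are hard, $Z$ counts the solutions and $\mu$ is uniform on them. (If $Z=0$, let $\mu$ be arbitrary.) Values $\theta<1$ correspond to positive temperature. In both cases we call the limit in probability of $N^{-1}\log Z$ the entropy. Brackets $\langle\cdot\rangle$ denote averages over independent samples from $\mu$.

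### Phase transitions in random $k$-SAT

Krzakala, Montanari, Ricci-Tersenghi, Semerjian and Zdeborová [1] separated two structural transitions of $\mu$. At the dynamic, or clustering, threshold $\alpha_{\rm d}$, a variable becomes correlated with the set of all distant variables. At the condensation threshold, correlations become visible in bounded samples. Below it one should have, for each fixed $n$ and uniformly random indices $i(1),\dots,i(n)$,

$$\mathbb E\sum_{\{x_{i(\cdot)}\}}\Big|\mu(x_{i(1)},\dots,x_{i(n)})-\prod_{j\le n}\mu(x_{i(j)})\Big|\to0 .\tag{2}$$

They predicted that the entropy is singular at condensation, and analytic at $\alpha_{\rm d}$ when the two thresholds differ.

For coloring and other symmetric problems, the entropy below condensation is an elementary first moment expression, so its analyticity is evident [2, 3]. In $k$-SAT the variables have different marginals, and the prediction of Monasson and Zecchina [4] involves a distributional equation. Let $\sigma(h)=1/(1+e^{-h})$. Given a symmetric probability measure $\nu$ on $\mathbb R$, take independent $h_j\sim\nu$ and define

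$$u=-\log\Big(1-\theta\prod_{j<k}\sigma(h_j)\Big),\qquad T_\alpha\nu=\text{law of }\sum_{a\le D}\varepsilon_au_a .\tag{3}$$

Here $D$ is Poisson with mean $k\alpha$, the $\varepsilon_a$ are fair signs and the $u_a$ are copies of $u$, all independent. A *solution* at density $\alpha$ is a probability measure $\pi$ with $T_\alpha\pi=\pi$. With $\Pi_\pm=\prod_{a:\varepsilon_a=\pm}e^{-u_a}$ and $q_j(\nu)=\int\sigma^j\,d\nu$, the Bethe entropy is

$$\mathcal B(\alpha,\nu)=V(\alpha,\nu)+(k-1)\alpha W(\nu),\qquad V=\mathbb E\log(\Pi_++\Pi_-),\qquad W=\sum_{j\ge1}\frac{\theta^jq_j(\nu)^k}{j}.\tag{4}$$

We call $\alpha$ *replica symmetric* (RS) if $N^{-1}\log Z\to\mathcal B(\alpha,\pi)$ in probability for some solution $\pi$, and we then write $\phi(\alpha)$ for the limit. Define

$$\alpha_{\rm c}=\sup\{\bar\alpha:\text{ every }\alpha\in(0,\bar\alpha)\text{ is RS}\},\qquad \alpha_{\rm p}=\frac1{k(k-1)}.$$

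The factor graph acquires a giant component at $\alpha_{\rm p}$. The RS formula is known to hold on an interval extending beyond this point, by [5] for $\theta<1$ and by [6] for $\theta=1$. Hence $\alpha_{\rm c}>\alpha_{\rm p}$.

Much more has been proved recently. Panchenko [7] established the Mézard–Parisi formula at positive temperature, and Achlioptas and Vorobyev [8] determined the satisfiability threshold. For large $k$, Wang, Yin, Yu and Zhang [9] located $\alpha_{\rm d}\sim2^k\log k/k$. He, Li and Yang [10] then proved the RS formula for large $k$ up to the condensation threshold.

These results give the value of the entropy, but not its analytic structure. We know of no proof of analyticity on any interval above $\alpha_{\rm p}$. There the influence of a subtree decays only polynomially in the explored volume, so expansions over finite components are unavailable. One must also exclude jumps and bifurcations among the solutions of (3).

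In this paper we address both difficulties. The results are described in the next Section, and the last Section contains the proofs.

## Results and discussion

Throughout, $k\ge3$ and $\theta\in(0,1]$ are fixed.

### Dynamic phase transition and analyticity of the entropy

**Theorem 1.** *At each RS density, exactly one solution $\pi$ gives the entropy. On every open interval of RS densities that does not contain $\alpha_{\rm p}$, both $\phi$ and $\pi$ are real analytic functions of $\alpha$, the latter in total variation norm.*

Thus any structural transition in $(\alpha_{\rm p},\alpha_{\rm c})$ leaves no trace in the entropy, not even an essential singularity. The relevant solution of (3) on this whole interval is the analytic continuation of the one found just above $\alpha_{\rm p}$. The theorem assumes neither contraction of $T_\alpha$ nor extremality on the tree.

### Condensation phase transition

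**Theorem 2.** *Suppose $\alpha_{\rm c}<\infty$, as is always the case for $\theta=1$. No real analytic function is the limit in probability of $N^{-1}\log Z$ throughout a neighborhood of $\alpha_{\rm c}$. If $\theta<1$, the entropy is nevertheless differentiable at $\alpha_{\rm c}$.*

So $\alpha_{\rm c}$ is exactly the first singularity above $\alpha_{\rm p}$. The next result relates it to the correlation criterion of [1].

**Theorem 3.** *(i) If $\alpha$ is RS, then (2) holds at $\alpha$. Moreover, the empirical law of the log-odds of the $2N$ literals converges weakly in probability to $\pi$, and the overlap of two samples converges in probability to $4q_2(\pi)-1$.*

*(ii) If $\theta<1$ and (2) holds at $\alpha$, then $\alpha$ is RS.*

Here the overlap is $N^{-1}\sum_i(-1)^{x^1_i+x^2_i}$. Part (ii) is a standard cavity argument (compare [11, 12]). Part (i) needs no perturbation of the measure and no averaging over $\alpha$. At positive temperature, therefore, the onset of correlations, the failure of the RS formula and the first singularity above $\alpha_{\rm p}$ coincide for every $k\ge3$.

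**Corollary 4.** *Let $\theta=1$ and let $k$ be sufficiently large. Then $\alpha_{\rm c}$ is the condensation threshold of [10], equal to $2^k\log2-\frac32\log2+o_k(1)$. The entropy is real analytic on $(\alpha_{\rm p},\alpha_{\rm c})$, an interval containing $\alpha_{\rm d}$, and is not analytic at $\alpha_{\rm c}$.*

### Mechanism and limitations

Analyticity originates in a regularity property of the marginals.

**Theorem 5.** *For $\alpha>\alpha_{\rm p}$, every solution of (3) is the sum of an atomic measure, contributed by finite trees, and a measure with an almost everywhere positive density.*

A perturbation of $\pi$ is therefore smoothed as soon as it meets an infinite subtree. It escapes smoothing only along paths whose side branches are all finite, and these paths form a subcritical process. This makes the linearized cavity equation a Fredholm equation. Its kernel is trivial at an RS density, because a flat direction of $\mathcal B$ would give a negative susceptibility to a suitable external field.

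Several ideas have precedents.

- The interpolation bound is due to Franz and Leone [13] and to Panchenko and Talagrand [14].
- Playing an upper bound against convexity recalls Panchenko's proof that the Parisi formula is differentiable [15]. Local statistics of solutions are also controlled by weighted counts in [9, 10].
- Peres [16] proved analytic dependence on probability weights for products of random positive matrices, a recursion without branching.
- Fourier estimates are a classical route to densities for additive distributional equations [17]. The atoms of the marginal law of random 2-SAT were studied in [18].

Three questions remain open here. We do not decide analyticity at $\alpha_{\rm p}$. We do not prove Theorem 3(ii) for hard constraints, so for small $k$ and $\theta=1$ we know only that correlations cannot appear before $\alpha_{\rm c}$. Finally, we do not prove the predicted inequality $\alpha_{\rm d}<\alpha_{\rm c}$ for small $k\ge4$.

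## Cavity equation, tree regularity and interpolation

### The cavity map

Let $\mathcal M$ be the space of symmetric signed measures on $\mathbb R$ with finite norm $\|\nu\|=\int e^{|h|}\,d|\nu|$. It is a Banach algebra under convolution. Let $\mathsf C(\nu_1,\dots,\nu_{k-1})$ be the image of $\nu_1\otimes\dots\otimes\nu_{k-1}$ under $u$, symmetrized by a fair sign. For each $j<k$,

$$e^u\le1+e^{h_j}\le2e^{|h_j|}.\tag{5}$$

Thus $\mathsf C$ is a bounded multilinear map on $\mathcal M$. Writing $\mathsf C\nu=\m{C}(\nu,\dots,\nu)$, we have

$$T_\alpha\nu=\exp_*\{k\alpha(\mathsf C\nu-\delta_0)\},\qquad V=\int\log\Big(2\cosh\frac h2\Big)\,dT_\alpha\nu-\frac{k\alpha}2\int|h|\,d\mathsf C\nu ,$$

where $\exp_*$ is the convolution exponential. Hence $T$ and $\mathcal B$ extend to real analytic maps on $\mathbb R\times\mathcal M$.

Adding a clause at a variable multiplies $\Pi_++\Pi_-$ by $1-(1-e^{-u})\sigma(h)$, with $h\sim T_\alpha\nu$. Expanding the logarithm gives, for a probability measure $\nu$ and a direction $\dot\nu$ of mass zero,

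$$D\mathcal B(\nu)[\dot\nu]=-k(k-1)\alpha\sum_{j\ge1}\frac{\theta^j}j\,q_j(\nu)^{k-2}\,q_j(\dot\nu)\,q_j(T_\alpha\nu-\nu).\tag{6}$$

The moments $q_j$ determine a measure. Therefore *$\mathcal B$ strictly decreases in the direction $T_\alpha\nu-\nu$ unless $\nu$ is a solution.*

**Lemma 6.** *A tight family of solutions, at bounded densities, has uniformly bounded exponential moments of every order.*

*Proof.* Put $Y=\log(1+e^h)$. By (5), $u\le\min(Y_1,Y_2)$ for independent copies $Y_1,Y_2$. The equation also gives $Y\le\log2+\sum_{a\le D}u_a$. For $K\ge1$ let $f(L)=\mathbb Ee^{\min(Y,L)/K}$. Splitting according to whether $Y_1\le K$, we get

$$f(L)\le C_0\exp\{k\alpha\,\mathbb P(Y>K)f(L)\},\qquad C_0=2e^{ek\alpha}.$$

For $K$ large, uniformly over the family, this excludes $f(L)=2C_0$. Since $f$ is continuous and $f(0)=1$, we conclude that $\mathbb Ee^{Y/K}\le2C_0$. Finally, $2u\le Y_1+Y_2$ yields $\mathbb Ee^{2tY}\le4^t\exp\{k\alpha(\mathbb Ee^{tY})^2\}$. Iterate this bound and use symmetry. ∎

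In particular, every solution belongs to $\mathcal M$.

### Smoothing on the tree

Consider the tree in which each variable has Poisson$(k\alpha)$ child clauses with fair signs, and each clause has $k-1$ child variables. A solution $\pi$ defines labels $h_v$ on the variables that obey the recursion (3). Given the tree down to generation $n$, the labelled subtrees rooted in that generation are independent and identically distributed, with root labels of law $\pi$.

Starting from a root variable, write $\pi=\pi_{\rm f}+\pi_\infty$ according to whether the tree is finite. The measure $\pi_{\rm f}$ is atomic. Its mass $y$ is the smallest fixed point of

$$g_\alpha(z)=\exp\{k\alpha(z^{k-1}-1)\}.$$

For $\alpha\ne\alpha_{\rm p}$, strict convexity gives $g'_\alpha(y)=k(k-1)\alpha y^{k-1}<1$.

Starting instead from a root clause, let $\xi$ be the law of $\pm u$ restricted to the event that the tree is infinite.

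**Lemma 7.** *For a tight family of solutions at densities in a compact subset of $(\alpha_{\rm p},\infty)$, there are $C,\gamma>0$ such that the Fourier transforms satisfy $|\widehat\xi(s)|\le C|s|^{-\gamma}$.*

*Proof.* Let $s$ be large. We shall find many independent modifications of the tree, each changing $u$ by slightly less than $1/s$. All constants are uniform over the family, by Lemma 6.

*Step 1: influences.* For a variable $v$, let $\iota_v$ be the derivative of its parent clause's message with respect to $h_v$. Let $w_v$ be the product of $\sigma(h_{v'})$ over its $k-2\ge1$ siblings. Differentiating (3) gives

$$\tfrac\theta4e^{-|h_v|}w_v\le\iota_v\le w_v .$$

The influence $J_v=|\partial u/\partial h_v|$ on the root is the product of the $\iota$'s along the path to $v$.

When we sum over paths, the Poisson property makes the sibling labels and the off-path clauses independent, with their original laws. The message of the clause above $v$ is at most $-\log(1-w_v)$. Thus each label on a path, except the last, is bounded in terms of these independent variables. By Lemma 6, and because $\mathbb Ew_v^r\to0$ as $r\to\infty$, there are $C$ and $r$ such that

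$$\mathbb E\sum_{|v|=n}J_v^{-1}\le C^n,\qquad \mathbb E\sum_{|v|=n}J_v^{\,r}\le C2^{-n},\tag{7}$$

where $|v|$ denotes the generation. Moreover, $\iota_v$ has bounded negative moments of every order.

Let $D_n$ count the variables of generation $n$ with infinite subtrees. Given survival, this is a branching process with offspring $\zeta\ge1$ and $\kappa=\mathbb E\zeta^{-1}<1$. The inequality of arithmetic and harmonic means gives $\mathbb E[D_n^{-1}\mid\text{survival}]\le\kappa^{n-1}$.

Choose $n_0=\lfloor\delta\log s\rfloor$ with $\delta$ small, then $m=\lceil s^\eta\rceil$ with $\eta\le1/20$ small, and $n_1=\lceil A\log s\rceil$ with $A$ large. By Markov's inequality, outside an event of probability $O(s^{-\gamma})$ the following hold:

- (a) $J_v\ge s^{-1/10}$ throughout generation $n_0$;
- (b) $J_v\le1/s$ throughout generation $n_1$;
- (c) $\iota_v\ge s^{-\eta/4}$ for all $|v|\le n_1$;
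- (d) either the tree is finite or $D_{n_0}\ge m$.

For (c), use a sufficiently high negative moment, since the expected number of variables involved is polynomial in $s$.

*Step 2: reversible modifications.* On $\{D_{n_0}\ge m\}$, take the first $m$ variables $v_1,\dots,v_m$ of generation $n_0$ with infinite subtrees. Condition on the tree down to generation $n_0$, on which subtrees there are infinite, and on the other labels in that generation. The labels $h_i=h_{v_i}$ are then independent, and $u=F(h_1,\dots,h_m)$. The function $F$ is the logarithm of a ratio of two partition functions. Its Hessian is a difference of covariance matrices of indicators, so its entries are at most one in absolute value.

Call a child clause *pendant* if its sign is $+$ and its child variables have no children. It contributes the constant $u_0=-\log(1-\theta2^{1-k})\le\log\frac43$. The number of pendant clauses at a variable is Poisson, with mean bounded away from zero and infinity, and is independent of the other child clauses.

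Below each $v_i$, select an infinite ray by a rule that ignores finite subtrees. Pick uniformly a variable on it between generations $n_0$ and $n_1$. Apply one Metropolis step, with proposals $\pm1$, to its number of pendant clauses. Whatever the current number, it changes with probability at least $c>0$. Let $h_i'$ be the resulting label of $v_i$, and set

$$\Delta_i=(h_i'-h_i)\,\mathbf 1\{|h_i'-h_i|\le s^{-2/3}\}.$$

By reversibility, $(h_i,h_i+\Delta_i)$ is exchangeable. We may therefore add each $\Delta_i$ with probability $1/2$, independently, without changing the law of $u$. Taylor's formula gives

$$\big|\mathbb Ee^{isF}\big|\le\mathbb E\prod_{i\le m}\big|\cos(sJ_{v_i}\Delta_i/2)\big|+m^2s^{-1/3}.\tag{8}$$

*Step 3: finding the right scale.* Assume (a)–(c). Each ray then contains a variable $v$ with $s^{-\eta/4}\le sJ_v\le1$. As a function of $h=h_v$, the label $h_i$ has the form $\log[(c_1+c_2e^h)/(c_3+c_4e^h)]$ with nonnegative coefficients. The logarithm of its absolute derivative is therefore $1$-Lipschitz. If $v$ is picked and the step moves, it follows that

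$$(1-e^{-u_0})J_v\le J_{v_i}|h'_i-h_i|\le(e^{u_0}-1)J_v .$$

In that case $|h_i'-h_i|\le s^{-9/10}$ and $cs^{-\eta/4}\le sJ_{v_i}|\Delta_i|\le1$. Given the labelled tree, this happens for each $i$ independently, with probability at least $c/\log s$. The conditional mean of the product in (8) is thus at most $(1-cs^{-\eta/2}/\log s)^m$, which is smaller than every power of $1/s$. Adding the exceptional probability proves the lemma. ∎

We shall use the following consequence of the Kolmogorov–Riesz criterion.

> **(K)** If one factor of a convolution ranges over a relatively compact subset of $L^1$, and the others over bounded tight families of measures, then the result ranges over a relatively compact subset of $L^1$.

The same holds for $\mathsf C$. Indeed, $\mathsf C$ is a convolution in the coordinate $\log\sigma(h)$, followed by a diffeomorphism and a symmetrization.

**Lemma 8.** *If $\alpha_i\to\alpha\ne\alpha_{\rm p}$, every tight sequence of solutions $\pi_i$ at densities $\alpha_i$ has a subsequence converging in $\mathcal M$ to a solution at $\alpha$.*

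*Proof of Lemma 8 and Theorem 5.* The probability of each finite tree is continuous in $\alpha$, and so is the total $y$. Hence the finite parts of the $\pi_i$ converge in total variation. Lemma 6 upgrades convergence in total variation to convergence in $\mathcal M$. It remains to treat the infinite parts when $\alpha>\alpha_{\rm p}$.

Fix $j>2/\gamma$. By Lemma 7 the measures $\xi_i^{*j}$ have uniformly bounded, uniformly Lipschitz densities. They are tight, hence relatively compact in $L^1$. Also $\pi_i\ge e^{-k\alpha_i}(k\alpha_i)^j\xi_i^{*j}/j!$. Thus, for some $z<1$, there is a relatively compact sequence $0\le\rho_i\le\pi_i$ in $L^1$ with masses at least $1-z-o(1)$.

Expand $\pi_i=T_{\alpha_i}(\rho_i+(\pi_i-\rho_i))$ and keep the terms containing at least one $\rho_i$. By (K) and the Poisson tail, we obtain another such sequence, with $z$ replaced by $g_\alpha(z)$. The iterates of $z$ tend to $y$. An absolutely continuous part of $\pi_i$ lies below $(\pi_i)_\infty$, whose mass tends to $1-y$. Hence the $(\pi_i)_\infty$ are relatively compact in total variation, which proves Lemma 8. Taking a constant sequence shows that $\pi_\infty$ has a density.

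This density is symmetric, so its convolution square is positive near zero. Higher convolution powers are then positive on arbitrarily large intervals. Since $\pi$ is compound Poisson, $\pi^{*j}\ll\pi$ for all $j$. The density is therefore positive almost everywhere. ∎

The derivative of $T_\alpha$ at a solution $\pi$ is

$$\mathcal L\dot\nu=k(k-1)\alpha\;\pi*\mathsf C(\dot\nu,\pi,\dots,\pi).$$

**Lemma 9.** *If $\alpha\ne\alpha_{\rm p}$, then $I-\mathcal L$ is Fredholm of index zero on $\mathcal M$. Every element of its kernel has mass zero and is absolutely continuous with respect to $\pi$.*

*Proof.* Define $\mathcal L_0$ by replacing each $\pi$ with $\pi_{\rm f}$, and put $\mathcal L_1=\mathcal L-\mathcal L_0$. Apply (5) to an argument distributed according to $\pi$. Together with Lemma 6, this shows that both operators are bounded from the total variation norm to the norm with weight $e^{2|h|}$.

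In total variation, $\mathcal L_0$ has norm at most $g_\alpha'(y)<1$. Hence $\|\mathcal L_0^n\|\le Cg_\alpha'(y)^{n-1}$ on $\mathcal M$, and $I-\mathcal L_0$ is invertible. This finishes the proof for $\alpha<\alpha_{\rm p}$, where $\mathcal L_1=0$.

For $\alpha>\alpha_{\rm p}$, each term of $\mathcal L_1$ contains a factor $\pi_\infty\in L^1$. The unit ball of $\mathcal M$ is tight, so by (K) its image is relatively compact in $L^1$. The bound with weight $e^{2|h|}$ makes it relatively compact in $\mathcal M$. This gives the Fredholm property.

Suppose $\mathcal L\dot\nu=\dot\nu$. Since $\mathcal L$ multiplies mass by $k(k-1)\alpha\ne1$, the mass of $\dot\nu$ is zero. Further, $\dot\nu=\sum_{n\ge0}\mathcal L_0^n\mathcal L_1\dot\nu$ has a Lebesgue density. By Theorem 5, $\dot\nu\ll\pi$. ∎

### Interpolation and the absence of bifurcations

Fix a probability measure $\nu\in\mathcal M$. A *random field* is a factor $e^{-u\chi_l(\underline x)}$, with $l$ a uniform literal and $u$ as in (3). If $\theta=1$, we use clauses of strength $\theta'<1$ and let $\theta'\uparrow1$ after $N\to\infty$. Otherwise we take $\theta'=\theta$. The corresponding partition function satisfies $Z'\ge Z$, and $\log Z'$ has variance $O(N)$ by bounded differences.

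**Lemma 10** ([13, 14]). *Let $\Psi>0$ be a weight on $\{0,1\}^n$. Let $Z_1$ be its partition function after adding Poisson$(n\alpha_1)$ clauses of strength $\theta'$. Let $Z_2$ be its partition function after adding instead Poisson$(nk\alpha_2)$ random fields. Then, uniformly in $\Psi$,*

$$\frac1n\mathbb E\log Z_1\le\frac1n\mathbb E\log Z_2+(k-1)\alpha_2\Big(\frac{\alpha_2}{\alpha_1}\Big)^{\frac1{k-1}}W(\nu)+o(1),$$

*where the error vanishes as $n\to\infty$ and then $\theta'\to\theta$.*

*Proof.* For a set $A$ of samples, let $Q_A$ be the fraction of literals false in all of them. Use clause rate $tn\alpha_1$ and field rate $(1-t)nk\alpha_2$. Up to $O(1/n)$, the $t$-derivative of the expected log partition function, divided by $n$, is

$$\sum_{j\ge1}\frac1j\,\mathbb E\big\langle k\alpha_2\theta^jq_j^{k-1}Q_{[j]}-\alpha_1\theta'^jQ_{[j]}^k\big\rangle .$$

Replacing $\theta^j$ by $\theta'^j$ costs at most $k\alpha_2\sum_j(\theta^j-\theta'^j)q_j/j$. This tends to zero because $\sum_jq_j/j<\infty$. Now maximize each summand over $Q_{[j]}\ge0$. ∎

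Take $\Psi=1$. Whenever the entropy $\phi(\alpha)$ exists, we get $\phi(\alpha)\le\mathcal B(\alpha,\nu)$. If also $\alpha'<\alpha$ is RS with solution $\pi'$, then $\alpha_2=\alpha'$ gives

$$(k-1)\alpha'\Big[1-(\alpha'/\alpha)^{\frac1{k-1}}\Big]W(\pi')\le\phi(\alpha')-\phi(\alpha).\tag{9}$$

A bound on $W$ implies tightness of solutions. For $\theta=1$, use symmetry and $\pi'\{\sigma(h)>1-\delta\}^k\log\frac1{k\delta}\le W(\pi')$. For $\theta<1$, tightness is automatic because $u$ is bounded.

Next we define statistics that can be probed by an external field. Let $\lambda=T_{\alpha/2}\nu$. Take $H\sim\lambda$, and let $U_1,U_2,\dots$ be independent copies of $u$ computed from inputs of law $\lambda$. Put

$$m_d(\nu)=\mathbb E\,\sigma(H-U_1-\dots-U_d).$$

**Lemma 11.** *Let $\alpha$ be RS. For each $d\ge2$ there is $c_d>0$ such that, for all probability measures $\nu,\nu'\in\mathcal M$,*

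$$c_d\,\big(m_d(\nu)-m_d(\nu')\big)^2\le\mathcal B(\alpha,\nu)+\mathcal B(\alpha,\nu')-2\phi(\alpha).\tag{10}$$

*Proof.* Color the clauses red or blue by fair coins. A *star* is a component of the red formula made of $d$ clauses that share one literal and otherwise have disjoint variables. The expected number of stars is $(c_d+o(1))N$ for some $c_d>0$. Let $S(\underline x)$ count the stars whose central literal is false. Define $Z'(s)$ by inserting $e^{sS}$ in $Z'$.

Use Lemma 10 to replace the blue clauses by fields, with $\alpha_1=\alpha_2=\alpha/2$. The stars now decouple from the rest of the system, and each of their variables receives a total field of law $\lambda$. On each star, $\log\langle e^{s\chi}\rangle\le s\langle\chi\rangle+s^2/8$, and the mean of $\langle\chi\rangle$ tends to $m_d(\nu)$. Having removed the dependence on $s$ in this way, replace the red clauses by fields as well. We obtain

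$$N^{-1}\mathbb E\log Z'(s)\le\mathcal B(\alpha,\nu)+c_d\big(s\,m_d(\nu)+s^2/8\big)+o(1).$$

By Cauchy–Schwarz, $Z'^2\le Z'(s)Z'(-s)$. Bound the two factors using $\nu$ and $\nu'$ respectively, and take $s=-2(m_d(\nu)-m_d(\nu'))$. ∎

**Lemma 12.** *Let $\alpha$ be RS with solution $\pi$. Then $\pi$ is the unique minimizer of $\mathcal B(\alpha,\cdot)$ among probability measures in $\mathcal M$. If $\alpha\ne\alpha_{\rm p}$, then $I-\mathcal L$ is invertible.*

*Proof.* By (6), every minimizer is a solution. For a solution, put $a_j=\mathbb Ee^{jH}$ and $b_j=\mathbb Ee^{-jU_1}$. These are finite and positive, with $b_1>b_2>\cdots$. The expansion of $z/(1+z)$ up to degree $n-1$ has remainder at most $z^n$ for all $z\ge0$. Hence

$$m_d=\sum_{j<n}(-1)^{j-1}a_jb_j^d+O(b_n^d)\qquad(d\to\infty).\tag{11}$$

The sequence $(m_d)$ therefore determines $b_1,a_1,b_2,a_2,\dots$ in turn. The $b_j$ determine the moments $\theta^jq_j(\lambda)^{k-1}$ of $1-e^{-U_1}$, hence $\lambda$, and hence the solution, which equals $\lambda*\lambda$. By (10), all minimizers have the same $m_d$. This proves uniqueness.

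Now use dots for derivatives at $\pi$ in a direction $\dot\nu\in\mathcal M$ of mass zero. If $d\dot\nu/d\pi$ is bounded, apply (10) to $\pi+\epsilon\dot\nu$ and $\pi$. Letting $\epsilon\to0$ and using (6),

$$c_d\,\dot m_d^{\,2}\le\frac{k(k-1)\alpha}2\sum_{j\ge1}\frac{\theta^j}j\,q_j(\pi)^{k-2}\,q_j(\dot\nu)\,q_j(\dot\nu-\mathcal L\dot\nu).$$

Both sides are continuous on $\mathcal M$. Truncating the density and subtracting a multiple of $\pi$ extends the inequality to every $\dot\nu\ll\pi$ of mass zero. By Lemma 9 it applies when $\mathcal L\dot\nu=\dot\nu$, and then gives $\dot m_d=0$ for all $d\ge2$.

By (5) and Lemma 6, $|\dot\lambda|$ has all exponential moments. Differentiating the product measure in the definition of $m_d$, and expanding as in (11), we find

$$0=\sum_{j<n}(-1)^{j-1}\Big(\dot a_j+d\,a_j\frac{\dot b_j}{b_j}\Big)b_j^d+O(d\,b_n^d).$$

Thus all $\dot b_j$ vanish. So do all $q_j(\dot\lambda)$, whence $\dot\lambda=0$. Finally $\dot\nu=\mathcal L\dot\nu=2\lambda*\dot\lambda=0$. The Fredholm alternative gives invertibility. ∎

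### Analyticity and its breakdown

Let $\alpha_0\ne\alpha_{\rm p}$ be RS with solution $\pi$. By Lemma 12 and the analytic implicit function theorem, the fixed points of $T_\alpha$ near $\pi$ in $\mathcal M$ form a single analytic curve $\alpha\mapsto\pi_\alpha$ around $\alpha_0$. A priori these are signed measures.

**Lemma 13.** *For $\alpha$ near $\alpha_0$, $\pi_\alpha$ is a probability measure.*

*Proof.* Let $\mathcal K$ be the weakly compact convex set of symmetric probability measures with $\|\nu\|\le\|\pi\|+1$. By (5), $\mathbb Ee^{2u}\le4\|\nu\|^2$. Uniform integrability then shows that $\mathcal B(\alpha,\nu)$ and $\|T_\alpha\nu\|$ are jointly continuous, for the weak topology on $\mathcal K$.

Let $\nu_\alpha$ minimize $\mathcal B(\alpha,\cdot)$ on $\mathcal K$. By Lemma 12, $\nu_\alpha\to\pi$ weakly as $\alpha\to\alpha_0$. Therefore $\|T_\alpha\nu_\alpha\|\to\|\pi\|$, and $T_\alpha\nu_\alpha\in\mathcal K$ for $\alpha$ near $\alpha_0$. By (6), $\nu_\alpha$ is a solution. Lemma 8 gives $\nu_\alpha\to\pi$ in $\mathcal M$, so $\nu_\alpha=\pi_\alpha$. ∎

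*Proof of Theorem 1.* Uniqueness is in Lemma 12. Let $\alpha_0$ lie in the given interval, and write $\pi^\alpha$ for the solution giving the entropy at $\alpha$. By (9), applied with a fixed larger density in the interval, these solutions are tight near $\alpha_0$. By Lemma 8, every sequence $\alpha_i\to\alpha_0$ has a subsequence along which $\pi^{\alpha_i}$ converges in $\mathcal M$.

Since $\mathcal B(\alpha_i,\pi^{\alpha_i})\le\mathcal B(\alpha_i,\pi)$, the limit minimizes $\mathcal B(\alpha_0,\cdot)$, and so equals $\pi$. Hence $\pi^\alpha=\pi_\alpha$ near $\alpha_0$. Both this measure and $\phi(\alpha)=\mathcal B(\alpha,\pi_\alpha)$ are analytic. ∎

*Proof of non-analyticity in Theorem 2.* Suppose that the entropy exists and is analytic near $\alpha_{\rm c}$, and keep calling it $\phi$. Letting $\alpha\downarrow\alpha'$ in (9) gives $W(\pi^{\alpha'})\le-\phi'(\alpha')$. Thus the solutions remain tight as $\alpha'\uparrow\alpha_{\rm c}$.

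Recall that $\alpha_{\rm c}>\alpha_{\rm p}$. By Lemma 8, their limit points are solutions with Bethe entropy $\phi(\alpha_{\rm c})$. So $\alpha_{\rm c}$ is RS, and by Lemma 12 there is only one limit point.

Construct the curve $\pi_\alpha$ around $\alpha_0=\alpha_{\rm c}$. The analytic functions $\phi(\alpha)$ and $\mathcal B(\alpha,\pi_\alpha)$ agree to the left of $\alpha_{\rm c}$, hence also to the right. By Lemma 13, all densities near $\alpha_{\rm c}$ are RS. This contradicts the definition of $\alpha_{\rm c}$. ∎

### Correlations

*Proof of Theorem 3(i).* Call a variable *$d$-pure* if it occurs in exactly $d$ clauses, always unnegated. The probability of this event tends to some $p_d>0$. Let $Y_*=e^{-u_1-\dots-u_d}$, with the $u_a$ generated from $\pi$. We first show that

$$\mathbb E\big[\mu(x_1=0)\,\big|\,1\text{ is $d$-pure}\big]\to M_d:=\mathbb E\frac{Y_*}{1+Y_*}.\tag{12}$$

Call the first $\lfloor\epsilon N\rfloor$ variables roots. Let $S$ count the $d$-pure roots with value $0$, and insert $e^{sS}$ in $Z'$, with $|s|\le1$. Condition on the clauses meeting the roots and sum over the values of the roots. Apply Lemma 10 to the other clauses, with $\nu=\pi$, $\alpha_1=\alpha(1-\epsilon)^{k-1}+o(1)$ and $\alpha_2=\alpha$. The additive term is $N(k-1)\alpha W(\pi)+o(N)$. The fields contribute $V(\alpha,\pi)$ per remaining variable, and give these variables independent log-odds of law $\pi$.

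Except with probability $O(\epsilon)$, the clauses of a root contain no other root and form a star disjoint from all other retained clauses. Delete the clauses of the exceptional roots, which can only increase the partition function. Each such root contributes at most $\log2+1$, and the other stars factorize. Hence

$$N^{-1}\mathbb E\log Z'(s)\le\mathcal B(\alpha,\pi)+\epsilon\big[s\,p_dM_d+s^2/8+o_\epsilon(1)\big]+o(1).$$

The variable $\log Z'(s)$ concentrates by bounded differences. When $Z>0$, Jensen's inequality gives $\log Z+s\langle S\rangle\le\log Z'(s)$. Since $\alpha$ is RS, the bracket bounds $s\,\mathbb E\langle S\rangle/(\epsilon N)$ asymptotically. By exchangeability, this mean does not depend on $\epsilon$ up to $o(1)$. Let $\epsilon\to0$, and then $s\to0$ from both sides. This proves (12).

Now remove the $d$-pure variable and its clauses. The law of the remaining formula does not depend on $d$. It is within $o(1)$, in total variation, of the law of a formula on $N-1$ variables at density $\alpha$. Let brackets refer to this formula. Then $\mu(x_1=0)=Y/(1+Y)$, where

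$$Y=\Big\langle\prod_{a\le d}\Big(1-\theta\prod_{i<k}\chi_{l_{ai}}\Big)\Big\rangle\in[0,1]$$

and the $l_{ai}$ are the other literals of the $d$ clauses. Averaging over them gives

$$\mathbb EY^j=\mathbb E\langle R_j^d\rangle+o(1),\qquad R_j=\sum_{A\subseteq[j]}(-\theta)^{|A|}Q_A^{k-1}\in[0,1].$$

Likewise $\mathbb EY_*^j=\beta_j^d$, where $\beta_j=\mathbb Ee^{-ju}$ is the same sum with $q_{|A|}(\pi)$ in place of $Q_A$.

We claim that $Q_{[j]}\to q_j(\pi)$ in probability for all $j$. For $j=1$ both sides equal $1/2$. Assume the claim below $j$. The moments of $Y$ and $Y_*$ of order less than $j$ then agree in the limit. Subtracting them from (12),

$$\mathbb E\frac{Y^j}{1+Y}\to\mathbb E\frac{Y_*^j}{1+Y_*}.$$

Any subsequential limit in law $R$ of $R_j$ therefore satisfies

$$\beta_j^d-\beta_{j+1}^d\le\mathbb ER^d\le2\beta_j^d\qquad\text{for all }d.$$

The upper bound forces $R\le\beta_j$ almost surely. Divide the lower bound by $\beta_j^d$ and let $d\to\infty$. Since $\beta_{j+1}<\beta_j$, we get $\mathbb P(R=\beta_j)=1$. The only term of $R_j$ not already controlled is $(-\theta)^jQ_{[j]}^{k-1}$, so the claim follows.

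The $j$-th empirical moment of the literal marginals is $\langle Q_{[j]}\rangle$, and the overlap is $4Q_{[2]}-1$. This proves the last two assertions of (i).

For (2), let $\Gamma$ be the covariance matrix of the spins $(-1)^{x_i}$. The variance of the overlap under $\mu^{\otimes2}$ is at least $N^{-2}\operatorname{tr}\Gamma^2$, so $\|\Gamma\|_{\rm op}=o(N)$ in probability. Conditioning on an event of probability at least $\delta$ moves the vector of means by at most $(\|\Gamma\|_{\rm op}/\delta)^{1/2}$ in Euclidean norm. It thus changes a typical marginal by $o(1)$. Induction on $n$ gives (2). ∎

*Proof of Theorem 3(ii).* We follow Aizenman, Sims and Starr [11]. Start from a formula on $N$ variables with Poisson$((N+1-k)\alpha)$ clauses. Its law is within $o(1)$ of the original one, so it satisfies (2). Adding Poisson$((k-1)\alpha)$ clauses produces the model of size $N$. Adding instead a variable with Poisson$(k\alpha)$ clauses produces the model of size $N+1$.

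Each clause weight is at least $1-\theta>0$, so (2) gives

$$\mathbb E\log Z_{N+1}-\mathbb E\log Z_N=\mathbb E\,\mathcal B(\alpha,\nu_N)+o(1),$$

with $\nu_N$ the empirical law of the log-odds. Together with Lemma 10 and concentration, this shows that the entropy is $\inf_\nu\mathcal B(\alpha,\nu)$. For $\theta<1$, the functional $\mathcal B$ and formula (6) extend continuously to the compact set of symmetric laws on $[-\infty,\infty]$. A minimizer exists there. By (6) it equals its image under $T_\alpha$, so it is a solution. ∎

*Proof of differentiability in Theorem 2.* For $\theta<1$, the functions $f_N(\alpha)=N^{-1}\mathbb E\log Z$ are uniformly Lipschitz and converge at every density [7]. Solutions are automatically tight, so Lemma 8 shows that $\alpha_{\rm c}$ is RS, with some solution $\pi$. The proof of Theorem 3(i) then applies unchanged along any sequence $\alpha_N\to\alpha_{\rm c}$. It gives

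$$f_N'(\alpha_N)=-\sum_{j\ge1}\frac{\theta^j}j\,\mathbb E\langle Q_{[j]}^k\rangle+O(1/N)\to-W(\pi).$$

Since the sequence is arbitrary, $\lim f_N$ has derivative $-W(\pi)$ at $\alpha_{\rm c}$. ∎

*Proof of Corollary 4.* For large $k$, Theorems 1.1 and 1.3 of [10] provide a threshold $\alpha_\dagger=2^k\log2-\frac32\log2+o_k(1)$, below the satisfiability threshold $\alpha_{\rm s}$. For formulas with a prescribed number $M$ of clauses, where $M/N\to\alpha$, they give the following.

- If $\alpha<\alpha_\dagger$, the entropy is the Bethe entropy of a solution of (3), and is continuous in $\alpha$. Two samples have overlap at most $k^{-3}$ with high probability.
- If $\alpha_\dagger<\alpha<\alpha_{\rm s}$, two samples lie within Hamming distance $N/k^3$ with probability bounded away from zero.

These statements hold along every such sequence $M$, so they pass to the Poisson model. The first gives $\alpha_{\rm c}\ge\alpha_\dagger$. Suppose $\alpha_{\rm c}>\alpha_\dagger$. By Theorems 1 and 3, near $\alpha_\dagger$ the overlap would concentrate at a continuous function of $\alpha$. This function is at most $k^{-3}$ below $\alpha_\dagger$, hence less than $1/2$ slightly above it, contradicting the second statement. Thus $\alpha_{\rm c}=\alpha_\dagger$.

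Finally, $\alpha_{\rm d}=(1+o_k(1))2^k\log k/k$ by [9], so $\alpha_{\rm p}<\alpha_{\rm d}<\alpha_{\rm c}$. Theorems 1 and 2 complete the proof. ∎
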